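# Precision of direct and indirect effects in dynamic path analysis – Sharp variance inequalities for randomised survival trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of dynamic path analysis have given narrower confidence intervals for the indirect effect than for the direct effect, and measurement error has been suggested as the cause. We determine how far this observation holds in the model itself. We consider a randomised binary treatment, one bounded mediator process observed without error, and hazards bounded away from zero.

For the usual least squares estimators, the asymptotic standard error of the indirect effect is less than the golden ratio times that of the direct effect. Under a sign condition, it is the smaller of the two whenever no patient has an event probability above 0.7153…. Examples show that neither constant can be improved.

We then allow arbitrary regular estimators. If the local indirect and total effects never have opposite signs, an explicit estimator of the indirect effect has an asymptotic variance strictly below the information bound for the direct effect. This requires neither smooth regression functions nor a density for the mediator. Without the condition on signs, the information bound for the indirect effect can exceed that for the direct effect by an arbitrary factor.

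## 1 Introduction

A mediation analysis splits the effect of a treatment into two parts, and the conclusions depend on how precisely each part is estimated. If the direct effect is systematically the harder one to estimate, a significant indirect effect next to a non-significant direct effect is weak evidence for complete mediation.

For survival outcomes and time-dependent mediators, such a decomposition is provided by the dynamic path analysis of Fosen et al. (2006). Its large sample theory is due to Martinussen (2010). Strohmaier et al. (2015) showed that additive hazards preserve the linear structure among survivors and gave the method a causal interpretation, which Aalen et al. (2020) developed further. More recently, Anevski and Merai (2026) obtained limit distributions for the local indirect effect under order restrictions.

In their analysis of the IDEAL statin trial, Strohmaier and co-authors noticed that the intervals for the cumulative indirect effect were consistently narrower than those for the direct effect. They found the same pattern in Gamborg et al. (2011), and speculated that it might come from error in the lipid measurements.

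For continuous outcomes, a related power anomaly was described by Kenny and Judd (2014) and analysed by Wang (2018). There it is a feature of particular parameter values, and no general inequality holds. Consider the Gaussian linear model with no effect of treatment on the mediator. The variance of the indirect effect divided by that of the direct effect is $\beta^2\operatorname{Var}(\text{mediator})/\operatorname{Var}(\text{outcome error})$, where $\beta$ is the effect of the mediator on the outcome. This can be any positive number.

In dynamic path analysis the noise level cannot be chosen separately from the signal, because both are determined by the hazard, which must be positive. We show that this has three consequences in the model of Section 2.

1. For the least squares estimators, the ratio of asymptotic standard errors, indirect to direct, has supremum exactly $(1+\sqrt5)/2$ (Theorem 1).
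2. Under a sign condition, the ratio is below one if no individual event probability exceeds 0.7153…, and this threshold is exact (Theorem 2). Measurement error is therefore not needed to produce the observed pattern.
3. If the local indirect and total effects never have opposite signs, no regular estimator of the direct effect is as precise as a certain explicit estimator of the indirect effect (Theorem 3). Theorem 4 gives the limits of this result.

To our knowledge, no such inequalities were known. We build on two earlier results. Vansteelandt et al. (2014) showed that adjusting Aalen's estimator of a randomised treatment effect for baseline covariates leaves its asymptotic variance unchanged; this fact reappears in (9) below. The information bound for the additive hazard model, and its attainment by weighted least squares, go back to Greenwood and Wefelmeyer (1991) and Huffer and McKeague (1991); see also Andersen et al. (1993).

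Section 2 introduces the model and the estimators. Section 3 treats least squares, and Section 4 treats arbitrary regular estimators. A discussion follows in Section 5. The large sample arguments are collected in an appendix.

## 2 Dynamic path analysis

Let $A\in\{0,1\}$ be the treatment and $[0,\tau]$ the study period. The mediator $X(t)$ and the hazard $\alpha(t)$ of the event time $T$, given $(A,W)$, satisfy

$$X(t)=b(t)A+W(t),\qquad \alpha(t)=\beta_0(t)+\beta_1(t)A+\beta_2(t)X(t).\tag{1}$$

The process $W$ is independent of $A$. Its mean and its dependence over time are unrestricted. We take $W$ and $b$ left-continuous and the $\beta_j$ measurable. The censoring time $C$ is independent of $(W,T)$ given $A$.

We observe $n$ independent records. Each consists of $A$, the at-risk indicator $Y(t)=1\{T\wedge C\ge t\}$, the counting process $N(t)=1\{T\le t\wedge C\}$, and the mediator while the patient is at risk. Values of $W$ after $T$ are never used. A mediator that is updated at fixed visits by linear equations with independent errors, as in Strohmaier et al. (2015), is a special case.

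The cumulative direct and indirect effects, and the local total effect, are

$$D=\int_0^\tau\beta_1\,dt,\qquad I=\int_0^\tau b\beta_2\,dt,\qquad \gamma=\beta_1+b\beta_2 .$$

The hazard in arm $a$ is $\alpha_a=\beta_0+\gamma a+\beta_2W$. Put

$$y_a(t)=P(Y(t)=1,A=a),\qquad y=y_0+y_1,\qquad v=\frac1{y_0}+\frac1{y_1},\qquad g=\frac{2A-1}{y_A}.$$

Let $\mathcal M_\kappa$ be the set of laws for which, at all times,

$$|X|,\,|W|,\,|b|,\,|\beta_j|\le\kappa,\qquad \kappa^{-1}\le\alpha_a\le\kappa,\qquad y_a\ge\kappa^{-1},\qquad \operatorname{Var}W(t)\ge\kappa^{-1}.$$

Our model is $\mathcal M=\bigcup_\kappa\mathcal M_\kappa$. None of the constants in our inequalities depends on $\kappa$.

For a bounded function $F$ of the path $W$, define

$$E_tF=\frac{E[F\exp(-\int_0^t\beta_2W\,ds)]}{E[\exp(-\int_0^t\beta_2W\,ds)]}.$$

Inside $E_t$, processes without a time argument are evaluated at $t$. The survival probability factorises into a function of $A$ and a function of $W$, so

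$$E[Y(t)1\{A=a\}F]=y_a(t)\,E_tF.\tag{2}$$

This is the preservation of independence under survival in Strohmaier et al. (2015, Section 3.1). In particular, $E_t\alpha_a$ is the marginal hazard in arm $a$.

The process $M=N-\int Y\alpha\,dt$ is a martingale, also when $(A,W,C)$ is regarded as known at time zero. On $\{Y(t)=1\}$ it has not jumped before $t$. Hence, if $F$ and $k(s)$ are bounded functions of $(A,W)$,

$$E\Big[Y(t)F\int_0^\tau k\,dM\Big]=-\int_0^tE[Y(t)F\,k(s)\alpha(s)]\,ds.\tag{3}$$

Integrals without limits are over $[0,\tau]$.

### 2.1 Parameter estimation

Write $x=(1,A,X)^\top$, and let $e_1,e_2$ be the unit vectors that select $\beta_1,\beta_2$ from $\beta=(\beta_0,\beta_1,\beta_2)^\top$. Sample means are denoted by $\mathbb P_n$. Given weights $\omega_t(x)$, estimate $B=\int\beta\,dt$ by

$$d\hat B(t)=\{\mathbb P_nY\omega_txx^\top\}^{-1}\,\mathbb P_n\omega_tx\,dN(t),\tag{4}$$

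skipping event times at which the matrix is singular. Given an increasing function $\psi_t$, let $\hat b(t)$ solve

$$\underset{Y_i(t)=1,\ A_i=1}{\operatorname{mean}}\ \psi_t\big(X_i(t)-\hat b(t)\big)=\underset{Y_i(t)=1,\ A_i=0}{\operatorname{mean}}\ \psi_t\big(X_i(t)\big).\tag{5}$$

This is a two-sample M-estimator in the sense of Huber (1964). Set $\hat D=\hat B_1(\tau)$ and $\hat I=\int\hat b\,d\hat B_2$. The choice $\omega=1$, $\psi_t(w)=w$ gives the usual least squares estimators.

We call a deterministic, jointly measurable pair $(\omega,\psi)$ *admissible* if two conditions hold on compact sets of arguments, uniformly in $t$: the functions $\omega_t,\psi_t,\psi_t',\psi_t''$ are bounded, and $\omega_t,\psi_t'$ are bounded below by a positive constant. With $J_\omega=E[Y\omega_txx^\top]$, define

$$\begin{aligned}\phi_D&=\int e_1^\top J_\omega^{-1}\omega_tx\,dM,\\
\phi_I&=\int b\,e_2^\top J_\omega^{-1}\omega_tx\,dM+\int\beta_2\,gY\,\frac{\psi_t(W)-E_t\psi_t(W)}{E_t\psi_t'(W)}\,dt .\end{aligned}\tag{6}$$

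**Lemma 1.** *Let $P_n,P\in\mathcal M_\kappa$, and suppose the law of one record under $P_n$ converges in total variation to that under $P$. Let $(\omega^n,\psi^n)$ and $(\omega,\psi)$ be admissible with common bounds. Suppose that, with the supremum taken over any compact set of arguments,*

$$\int\sup\big(|\omega_t^n-\omega_t|+|\psi_t^n-\psi_t|+|(\psi_t^n)'-\psi_t'|\big)\,dt\to0 .$$

*Compute $\hat D,\hat I$ with $(\omega^n,\psi^n)$. Then, under $P_n$, the vector $\sqrt n\,(\hat D-D(P_n),\hat I-I(P_n))$ converges to a centred normal law whose covariance matrix is that of $(\phi_D,\phi_I)$ under $P$.*

The proof is in the appendix.

## 3 The least squares estimators

### 3.1 Asymptotic variances

Let $\sigma_{\rm dir}^2$, $\sigma_{\rm ind}^2$ and $\sigma_{\rm tot}^2$ be the asymptotic variances of the least squares estimators $\hat D$, $\hat I$ and $\hat D+\hat I$.

Replace $x$ by the equivalent regressors $(1-A,\,A,\,W-E_tW)$. By (2), their Gram matrix is $\operatorname{diag}(y_0,y_1,y\operatorname{Var}_tW)$. Thus (6) becomes $\phi_D=U_1-U_2$ and $\phi_I=U_2+R$, where

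$$U_1=\int g\,dM,\quad U_2=\int h\,dM,\quad h=\frac{b\,(W-E_tW)}{y\operatorname{Var}_tW},\quad R=\int gY\beta_2(W-E_tW)\,dt .$$

Define $V$, $\rho$ and $K$ by

$$V=\int\sum_a\frac{E_s\alpha_a(s)}{y_a(s)}\,ds,\qquad \rho V=\int\sum_a\frac{E_\tau\alpha_a(s)}{y_a(s)}\,ds,\qquad K=\int\gamma(s)E_\tau h(s)\,ds.\tag{7}$$

The second integral uses the earlier hazards of those patients who survive to the end. Hazards are positive, so $\rho>0$.

**Proposition 1.** *For every law in $\mathcal M$, we have $K^2\le V\,EU_2^2$ and*

$$\sigma_{\rm tot}^2=V,\qquad \sigma_{\rm dir}^2=V+EU_2^2,\qquad \sigma_{\rm ind}^2=2(1-\rho)V+2K+EU_2^2 .\tag{8}$$

*Proof.* We have $U_1+R=\int g\,d\bar M$, where $d\bar M=dN-Y\,E_t\alpha_a\,dt$ in arm $a$. The process $\bar M$ is a martingale for the filtration generated by $(A,Y,N)$. The martingale isometries for $M$ and $\bar M$, together with (2), give

$$EU_1^2=E(U_1+R)^2=V,\qquad EU_1U_2=\int E_t[h(\alpha_1-\alpha_0)]\,dt=\int\gamma\,E_th\,dt=0.\tag{9}$$

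For fixed $F$, the definition of $E_t$ gives $\frac{d}{dt}E_tF=-\operatorname{Cov}_t(F,\beta_2(t)W(t))$ for almost every $t$. Let $k(s)=k_A(s)$, where $k_0(s),k_1(s)$ are bounded functions of $W$, and put $F_s=k_1(s)\alpha_1(s)-k_0(s)\alpha_0(s)$. By (3) and (2),

$$E\Big[R\int k\,dM\Big]=-\int_0^\tau\!\!\int_s^\tau\operatorname{Cov}_t\big(F_s,\beta_2(t)W(t)\big)\,dt\,ds=\int(E_\tau F_s-E_sF_s)\,ds.\tag{10}$$

Taking $k=g$ gives $ERU_1=-(1-\rho)V$, and then (9) gives $ER^2=2(1-\rho)V$. Taking $k=h$ gives $ERU_2=K$. This proves (8). Finally, $K=E[U_2(U_1+R)]$, so the Cauchy–Schwarz inequality gives the bound on $K$. ∎

### 3.2 The largest possible ratio

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *For every law in $\mathcal M$, there is a $z\ge0$ with $\sigma_{\rm dir}^2=(1+z^2)\sigma_{\rm tot}^2$, and*

$$\sigma_{\rm ind}^2<\{1+(1+z)^2\}\,\sigma_{\rm tot}^2\le\varphi^2\sigma_{\rm dir}^2 .\tag{11}$$

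*Conversely, for every $z\ge0$ there is a sequence of laws in $\mathcal M$, with equal allocation and no censoring, along which*

$$\sigma_{\rm dir}^2/\sigma_{\rm tot}^2\to1+z^2,\qquad \sigma_{\rm ind}^2/\sigma_{\rm tot}^2\to1+(1+z)^2 .$$

*In particular, $\sup_{\mathcal M}\sigma_{\rm ind}/\sigma_{\rm dir}=\varphi$.*

*Proof.* Put $z^2=EU_2^2/V$. By Proposition 1 and $\rho>0$, we have $\sigma_{\rm ind}^2/V<2+2z+z^2$. Furthermore,

$$\varphi^2(1+z^2)-(2+2z+z^2)=\varphi\,(z-1/\varphi)^2 .$$

This proves (11), and shows that the last assertion follows from the converse with $z=1/\varphi$.

For the converse, choose the time unit so that $\tau=2$. Let $W$ be constant in time, with $P(W=1)=q$ and $P(W=0)=1-q$. For $\Gamma,\Theta>0$, put

$$\begin{array}{lll}0\le t\le1:&\alpha_a=\Gamma a,& b=z(1-q)\,y/y_1,\\[2pt] 1<t\le2:&\alpha_a=\Theta(1-W),& b=0 .\end{array}$$

These hazards can vanish. Adding $\varepsilon>0$ to them gives a law in $\mathcal M$, leaves $E_t$ unchanged, and multiplies $y_a$ by $e^{-\varepsilon t}$. The expressions in (8) are therefore continuous at $\varepsilon=0$, and we evaluate them there.

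On $[0,1]$ we have $y_1=e^{-\Gamma t}/2$ and $h=z(W-q)/(qy_1)$. With $c=\int_0^1\Gamma/y_1\,dt=2(e^\Gamma-1)$, this gives

$$EU_2^2=z^2c\,\frac{1-q}{q},\qquad K=zc\,\frac{E_\tau W-q}{q},\qquad \rho V=c+\Theta\,E_\tau(1-W)\int_1^2v\,dt .$$

Without censoring, $V=2\sum_a\{1/P(T>2\mid A=a)-1\}$.

Let $\Theta\to\infty$. Then $E_\tau(1-W)\le e^{-\Theta}/q$ and $v$ stays bounded, so

$$K\to zc\,\frac{1-q}{q},\qquad\rho V\to c,\qquad V\to\frac{2(1+e^\Gamma)}{q}-4 .$$

Now let $q\to0$ and $\Gamma\to\infty$. Then $qV/c\to1$, and hence $EU_2^2/V\to z^2$, $K/V\to z$ and $\rho\to0$. The claim follows from (8). ∎

### 3.3 When the indirect effect has the narrower interval

The example above has extreme mortality. To describe more ordinary trials, consider the condition

$$\gamma(s)\,b(s)\,\{E_sW(s)-E_\tau W(s)\}\ge0\quad\text{for almost every }s.\tag{12}$$

It holds if $b\equiv0$ or $\gamma\equiv0$. In a statin trial it holds if treatment lowers both cholesterol and the hazard, and if, within each arm, the eventual survivors had no higher mean cholesterol at time $s$ than all patients then at risk.

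Define the excess hazard due to the mediator, and its integral, by

$$\xi(t)=\beta_2(t)W(t)-\operatorname{ess\,inf}\beta_2(t)W(t),\qquad\Lambda(t)=\int_0^t\xi\,ds .$$

Let $L^*=1.2564\ldots$ be the positive root of $e^L=1+2L$.

**Theorem 2.** *If a law in $\mathcal M$ satisfies (12) and $\Lambda(\tau)\le L^*$ almost surely, then $\sigma_{\rm ind}<\sigma_{\rm dir}$. The bound on $\Lambda$ holds in particular if*

$$P(T\le\tau\mid A,W)\le1-e^{-L^*}=0.7153\ldots\quad\text{almost surely}.$$

*Neither threshold can be increased, even when $b\equiv\gamma\equiv0$.*

*Proof.* Condition (12) gives $K\le0$. By (8), it is enough to show that $\rho>1/2$.

The difference $\alpha_a-\xi$ is deterministic and positive, so it contributes the same positive amount to $V$ and to $\rho V$. It therefore suffices to prove

$$\int v(s)E_s\xi(s)\,ds\le2\int v(s)E_\tau\xi(s)\,ds.\tag{13}$$

Along each path, $v$ is nondecreasing and $e^{-\Lambda}$ is nonincreasing. If $\Lambda(\tau)>0$, Chebyshev's integral inequality for the measure $d\Lambda$ gives

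$$\int ve^{-\Lambda}\,d\Lambda\le\frac{1-e^{-\Lambda(\tau)}}{\Lambda(\tau)}\int v\,d\Lambda\le2e^{-\Lambda(\tau)}\int v\,d\Lambda .$$

The last step uses $(e^L-1)/L\le2$ for $0<L\le L^*$. If $\Lambda(\tau)=0$, both outer terms vanish.

Now $E_sF=E[Fe^{-\Lambda(s)}]/Ee^{-\Lambda(s)}$ and $Ee^{-\Lambda(s)}\ge Ee^{-\Lambda(\tau)}$. Taking expectations in the last display and dividing by $Ee^{-\Lambda(\tau)}$ thus proves (13). The second assertion follows from $\xi\le\alpha$.

For sharpness, take $\tau=1$, equal allocation, no censoring and $b=\gamma=0$. Let $W$ be a time-constant Bernoulli($q$) variable, and let $\alpha=\varepsilon+LW$. As $\varepsilon\to0$ and then $q\to0$,

$$V\sim4q(1-e^{-L}),\qquad \rho V\sim4qLe^{-L}.$$

Hence $\sigma_{\rm ind}^2/\sigma_{\rm dir}^2=2(1-\rho)$ tends to $2\{1-L/(e^L-1)\}$, which exceeds one for every $L>L^*$. ∎

## 4 Arbitrary regular estimators

We now ask whether a better analysis could make the direct effect as precise as the indirect effect.

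A *submodel* is a one-parameter family $P_\varepsilon$ through $P$ that is differentiable in quadratic mean and contained in some $\mathcal M_{\kappa'}$. An estimator of a parameter $\theta$ is *regular* at $P$ if $\sqrt n\{\hat\theta-\theta(P_{u/\sqrt n})\}$ has a limit law under $P_{u/\sqrt n}$ that is the same for all submodels and all $u$.

We use the convolution theorem (van der Vaart, 1998, Theorem 25.20) in the following form. If a submodel has Fisher information $i>0$, and $\theta$ has derivative $\dot\theta$ along it, then the limit law of every regular estimator has variance at least $\dot\theta^2/i$.

### 4.1 Information bounds

Let $H_a(t)=1/E_t[1/\alpha_a]$ be the harmonic mean of the hazard among those at risk in arm $a$. Put

$$m_a=H_aE_t\Big[\frac W{\alpha_a}\Big],\qquad Q=\sum_ay_aE_t\Big[\frac{(W-m_a)^2}{\alpha_a}\Big],$$

$$V_0=\int\sum_a\frac{H_a}{y_a}\,dt,\qquad V_1=\int\frac{b^2}Q\,dt,\qquad V_D=V_0+\int\frac{(b+m_1-m_0)^2}{Q}\,dt .$$

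We will use the condition that the local total and indirect effects do not have opposite signs:

$$\gamma(t)\,b(t)\beta_2(t)\ge0\quad\text{for almost every }t.\tag{14}$$

It holds, for instance, if the local direct and indirect effects never have opposite signs.

**Proposition 2.** *At every law in $\mathcal M$, regular estimators of $D$ have asymptotic variance at least $V_D$, and regular estimators of $I$ have asymptotic variance at least $V_1$. Under (14), $V_D\ge V_0+V_1$.*

*Proof.* Let $J=E[Yxx^\top/\alpha]$. For a bounded vector function $f$, consider the submodel $\beta+\varepsilon J^{-1}f$, with the law of $(A,X,C)$ held fixed. Its score is $\int f^\top J^{-1}x\,\alpha^{-1}dM$. Both its information and the derivative of $\int f^\top\beta\,dt$ equal $\int f^\top J^{-1}f\,dt$. This quantity is therefore a lower bound for the variance; it is the known bound for the additive hazard model.

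In terms of the regressors $(1-A,\,A,\,W-m_A)$, the matrix $J$ becomes $\operatorname{diag}(y_0/H_0,\,y_1/H_1,\,Q)$. If the corresponding coefficients are $(c_0,c_1,\beta_2)$, then

$$\beta_1=c_1-c_0-(b+m_1-m_0)\beta_2 .$$

The choices $f=e_1$ and $f=be_2$ thus give $V_D$ and $V_1$.

For the last claim, let primes denote an independent copy under $E_t$. We have $\alpha_0\alpha_1'-\alpha_1\alpha_0'=\gamma\beta_2(W-W')$, so symmetrisation gives

$$m_1-m_0=H_0H_1E_t\Big[\frac{W-W'}{\alpha_1\alpha_0'}\Big]=\frac{\gamma\beta_2H_0H_1}2\,E_t\Big[\frac{(W-W')^2}{\alpha_0\alpha_1\alpha_0'\alpha_1'}\Big].$$

Under (14) it follows that $b(m_1-m_0)\ge0$, and hence $(b+m_1-m_0)^2\ge b^2$. ∎

### 4.2 An estimator of the indirect effect below the bound

The term $V_1$ is the cost of estimating $\beta_2$. To get below $V_D$, we must show that the additional cost of estimating $b$ can always be kept below $V_0$. Least squares chooses $\hat b(t)$ to match the arithmetic means of the mediator in the two arms. We match the harmonic means of the implied hazards instead.

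Let $\ell=\min(\alpha_0,\alpha_1)=c_*+\beta_2W$, where $c_*=\beta_0+\min(0,\beta_1+b\beta_2)$. Put

$$H=\frac1{E_t[1/\ell]}=\min(H_0,H_1),\qquad\eta(t)=\int_0^tH\,ds,\qquad\delta=\tanh\frac{\eta(\tau)}4<1 .$$

Let $S=\max_aP(T>\tau\mid A=a)$. Since $H\le E_t\alpha_a$ for both arms, we have $\eta(\tau)\le-\log S$, and therefore

$$\delta\le\frac{1-\sqrt S}{1+\sqrt S}.\tag{15}$$

Fix $\kappa$ and a smooth function $\chi:\mathbb R\to(0,\infty)$ with $\chi'<0$ everywhere and $\chi(u)=1/u$ on $[\kappa^{-1},\kappa]$. Consider (4) and (5) with

$$\omega_t(x)=\chi(\beta(t)^\top x),\qquad\psi_t(w)=-\int_0^w\chi'\big(c_*(t)+\beta_2(t)u\big)\,du.\tag{16}$$

We replace the unknown $\beta$ and $b$ in (16) by preliminary estimates from $\lfloor\sqrt n\rfloor$ patients, and apply (4) and (5) to the remaining patients. Call the resulting estimators $\check D$ and $\check I$. Appendix B specifies the preliminary estimates and shows that they do not affect the limit law.

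**Theorem 3.** *At every law in $\mathcal M_\kappa$, the estimators $\check D$ and $\check I$ are regular and asymptotically centred normal. The asymptotic variance of $\check D$ is $V_D$, and that of $\check I$ satisfies*

$$\check\sigma_{\rm ind}^2\le V_1+\delta V_0 .$$

*Under (14), every regular estimator of the direct effect therefore has asymptotic variance at least*

$$\check\sigma_{\rm ind}^2+(1-\delta)V_0>\check\sigma_{\rm ind}^2 .$$

*If $b\equiv0$, its asymptotic variance is at least $\check\sigma_{\rm ind}^2/\delta$.*

*Proof.* By Appendix B, the estimators are regular, and their limit law is determined by (6) with the true functions (16). For these, $\omega_t=1/\alpha$ and $J_\omega=J$, so $E\phi_D^2=V_D$.

Moreover, $\psi_t'(W)=\ell^{-2}$ and $\beta_2\psi_t(W)=\chi(c_*)-1/\ell$. Thus $\phi_I=U^*+\int r_t\,dt$, where

$$U^*=\int\frac{b\,(W-m_A)}{Q\alpha}\,dM,\qquad r_t=g(t)Y(t)F_t,\qquad F_t=\frac{1/H-1/\ell}{E_t[\ell^{-2}]} .$$

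We have $E(U^*)^2=V_1$ and $E_tF_t=0$.

The two parts of $\phi_I$ are uncorrelated. Indeed, by (3) and (2),

$$E[U^*r_t]=-\int_0^t\frac{b(s)}{Q(s)}\,E_t\Big[F_t\big\{(W(s)-m_1(s))-(W(s)-m_0(s))\big\}\Big]ds=0 .$$

Next, put $u=\operatorname{Var}_t(1/\ell)$. Then

$$Er_t^2=v\,\frac{u}{(u+H^{-2})^2}\le\frac{vH^2}4 .\tag{17}$$

By Minkowski's inequality,

$$E\Big(\int r_t\,dt\Big)^2\le\frac14\Big(\int\sqrt v\,d\eta\Big)^2.\tag{18}$$

To bound the right-hand side, we use that the risk sets shrink at rate at least $H$. We have

$$\frac1{y_a(t)}=\frac{\exp(\int_0^tE_s\alpha_a\,ds)}{P(A=a,\,C\ge t)}$$

and $E_s\alpha_a\ge H(s)$, so $ve^{-\eta}$ is nondecreasing. Put $f=\sqrt v$ and $f_0=e^{\eta/2}$. Both $f/f_0$ and $f_0$ are nondecreasing, and Chebyshev's integral inequality for the measure $f_0\,d\eta$ gives

$$\int f\,d\eta\int f_0^2\,d\eta\le\int ff_0\,d\eta\int f_0\,d\eta .$$

Applying Cauchy–Schwarz to $\int ff_0\,d\eta$, we obtain

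$$\Big(\int f\,d\eta\Big)^2\le\frac{(\int f_0\,d\eta)^2}{\int f_0^2\,d\eta}\int f^2\,d\eta=\frac{4(e^{\eta(\tau)/2}-1)^2}{e^{\eta(\tau)}-1}\int vH\,dt\le4\delta V_0 .$$

Together with (18), this gives $\check\sigma_{\rm ind}^2\le V_1+\delta V_0$. The remaining claims follow from Proposition 2, since $V_1=0$ when $b\equiv0$. ∎

Under (14), the two effects thus share the cost $V_1$. The direct effect carries an additional cost of at least $V_0$, and the indirect effect one of at most $\delta V_0$. For $S=0.8$, roughly the event-free fraction in the IDEAL analysis, (15) gives $\delta<0.056$.

### 4.3 Limits to further improvement

The factor $\delta$ cannot be replaced by a smaller multiple of itself, whatever regular estimator is used. Also, in contrast to Theorem 1, the comparison fails for every constant once (14) is dropped.

**Theorem 4.**

*(a) For every $c<1$, there is a law in $\mathcal M$ with $b\equiv\gamma\equiv0$ at which every regular estimator of $I$ has asymptotic variance at least $c\,\delta V_D$.*

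*(b) For every $c<\infty$, there is a law in $\mathcal M$, violating (14), at which every regular estimator of $I$ has asymptotic variance at least $c\,V_D$.*

*Proof.* In both parts, $\tau=1$, there is no censoring, and $W$ is constant in time.

(a) Take equal allocation and $\alpha=\theta X$ with $\theta>0$. Let $W$ have a density $p$ such that $\sqrt p$ is smooth with compact support in $(0,\infty)$. Its Fisher information for location is $\mathcal I(p)=4\int_0^\infty\{(\sqrt p)'\}^2dw$.

Consider the submodel $X=W+\varepsilon(A-\tfrac12)$. The law of $T$ given $(A,X)$ does not depend on $\varepsilon$, and $(A,X)$ is observed. The information is therefore $\mathcal I(p)/4$. Since $I=\theta\varepsilon$, every regular estimator has asymptotic variance at least $4\theta^2/\mathcal I(p)$.

As $\theta\to0$, we have $H\sim\theta/E[1/W]$ and $v\to4$, uniformly in $t$. Hence $\delta V_D=\delta V_0\sim\theta^2/E[1/W]^2$. The ratio of the lower bound to $\delta V_D$ thus tends to

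$$4E[1/W]^2/\mathcal I(p).\tag{19}$$

For the gamma density $p(w)=w^2e^{-w}/2$, we have $E[1/W]=1/2$ and $\mathcal I(p)=1$, so (19) equals one. Its square root lies in the Sobolev space $H_0^1(0,\infty)$. Multiplying the square root by smooth cut-off functions and normalising gives densities of the required kind, along which $\mathcal I$ and $E[1/W]$ converge to these values. So (19) can be made arbitrarily close to one.

(b) For small $q$, let $P(A=0)=P(W=0)=q$ and $P(W=1)=1-q$. Take $\alpha_a=q^2+a+W$, so that $\gamma=\beta_2=1$. These choices determine $m_0$ and $m_1$. Put $b=m_0-m_1$ and $\beta_1=1-b$. Then $V_D=V_0$.

The probability $q_t=E_t(1-W)$ lies in $[q,eq]$. Consequently,

$$H_0\le q^2/q_t\le q,\qquad H_1\le3,\qquad y_0\ge qe^{-2},\qquad y_1\ge(1-q)e^{-3},$$

and $V_D$ remains bounded as $q\to0$.

On the other hand, $0\le m_0\le H_0\le q$ and $0\le1-m_1\le H_1q_t\le3eq$. Hence $b\to-1$ uniformly, and (14) fails. Since $m_a$ minimises the weighted sum of squares in arm $a$,

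$$Q\le y_0E_t[W^2/\alpha_0]+y_1E_t[(W-1)^2/\alpha_1]\le(1+e)q .$$

Thus $V_1\to\infty$, and Proposition 2 completes the proof. ∎

That (19) never exceeds one is classical. It is the radial form of the lower bound for the ground state energy of the hydrogen atom, and the gamma density corresponds to that ground state. Inequality (17) is its version for estimating equations, which needs no density. This is the origin of our choice of $\psi_t$ in (16).

## 5 Discussion

The pattern noticed by Strohmaier et al. (2015) can arise from the additive hazard model alone. For least squares it is not universal, but it holds under the conditions of Theorem 2, and it can fail by at most the golden ratio. With the estimator of Section 4.2, it holds at every level of mortality under (14), against every regular estimator of the direct effect. Two properties of the model drive these results: hazards are positive, and treatment remains independent of the mediator residuals among survivors.

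For study planning, this means that a trial large enough to detect an indirect effect may be too small to detect a direct effect of the same size. Under (14), changing to another regular estimator of the direct effect cannot close the gap in asymptotic variance.

The results concern asymptotic variances at a fixed time, which may be any time during follow-up. They do not concern simultaneous bands or finite samples. We assumed that the mediator value entering the hazard is observed, and we did not adjust for baseline covariates. The theorems therefore do not exclude a contribution from measurement error in the IDEAL data. The extremal examples serve to identify constants and are not meant to resemble real trials; the one in Theorem 4(b) uses very unequal allocation.

Finally, Theorem 4(a) establishes sharpness of $\delta$ as the cumulative hazard tends to zero. We have not determined the best factor for each fixed value of $\eta(\tau)$, and we do not claim that $\check I$ is efficient at every law.

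## APPENDIX: Large sample arguments

### A Proof of Lemma 1

We first prove an expansion that is uniform over $\mathcal M_\kappa$ and over admissible pairs with given bounds. All constants below are also uniform in $t$.

*Ill-conditioned times.* We have $\operatorname{Var}_tW\ge e^{-\kappa\tau}/\kappa$. The diagonalisation in Section 3.1 therefore shows that the smallest eigenvalue of $J_\omega$ is at least some $c_0>0$.

Let $\hat J$ and $\hat y_a$ be the empirical versions of $J_\omega$ and $y_a$. Let $\Omega(t)$ indicate that the smallest eigenvalue of $\hat J(t)$ is at least $c_0/2$ and that both $\hat y_a(t)\ge1/(2\kappa)$. This process is predictable. By Hoeffding's inequality, $P(\Omega(t)=0)=O(e^{-c_1n})$ for some $c_1>0$.

The expected number of events at times with $\Omega=0$ is thus $O(ne^{-c_1n})$. Outside an event of vanishing probability, we may therefore insert $\Omega$ in (4). This gives

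$$\hat I-I=\int\Omega\,\hat b\,e_2^\top\hat J^{-1}\,\mathbb P_n\omega_tx\,dM+\int(\Omega\hat b-b)\beta_2\,dt.\tag{20}$$

*The mediator equation.* Let $\Psi(u)$ be the left-hand side of (5) minus the right-hand side, with $u$ in place of $\hat b(t)$. Then

$$\Psi(b)=\sum_a\frac{2a-1}{\hat y_a}\,\mathbb P_n\big[Y1\{A=a\}\{\psi_t(W)-E_t\psi_t(W)\}\big].$$

Each of these sample means has expectation zero by (2). It follows that $\Omega\Psi(b)$ and $\Omega\{\Psi'(b)+E_t\psi_t'(W)\}$ have second moments $O(1/n)$. Replacing $\hat y_a$ by $y_a$ changes $\Omega\Psi(b)$ by $O(1/n)$ in mean.

When $\Omega=1$, the function $\Psi$ is strictly decreasing and has its root in $[-2\kappa,2\kappa]$. On this interval $-\Psi'$ is bounded away from zero, so $E[\Omega(\hat b-b)^2]=O(1/n)$. Taylor's formula gives

$$0=\Psi(b)-(\hat b-b)E_t\psi_t'(W)+O\big(|\hat b-b|\,|\Psi'(b)+E_t\psi_t'(W)|+|\hat b-b|^2\big).$$

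By Cauchy–Schwarz,

$$E\Big|\Omega\hat b-b-\mathbb P_n\,gY\,\frac{\psi_t(W)-E_t\psi_t(W)}{E_t\psi_t'(W)}\Big|=O(1/n).$$

Multiplying by $\beta_2$ and integrating linearises the second term in (20).

*The martingale term.* In the first term of (20), replace $\Omega\hat b\hat J^{-1}$ by $bJ_\omega^{-1}$. By the martingale isometry, the second moment of the error is at most a constant times

$$\frac1n\int E\|\Omega\hat b\hat J^{-1}-bJ_\omega^{-1}\|^2dt=O(n^{-2}).$$

Hence $\hat I-I=\mathbb P_n\phi_I+o_P(n^{-1/2})$, uniformly. The same argument without $\hat b$ gives $\hat D-D=\mathbb P_n\phi_D+o_P(n^{-1/2})$.

*Passage to the limit.* The influence functions are centred and uniformly bounded. By the central limit theorem for triangular arrays, it remains to show that their covariance matrices converge.

The functions $y_a(t)$, $b(t)$ and $E[Y(t)xx^\top]$ are obtained from expectations of bounded functions of the record, with denominators bounded away from zero. They therefore converge uniformly in $t$ when $P_n\to P$ in total variation. The identity

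$$\beta(t)\,dt=E[Yxx^\top]^{-1}E[x\,dN(t)]$$

then shows that $\beta$ converges in $L^1[0,\tau]$.

Write $W=X-bA$ in (6), so that the influence functions are functions of the record. By the assumption on $(\omega^n,\psi^n)$, their integrands converge boundedly in $P\times dt$ measure. Since $N$ has bounded intensity, the influence functions converge in $L^2(P)$. Their uniform boundedness and the convergence of $P_n$ in total variation give convergence of the covariance matrices. ∎

### B The preliminary estimates

Let $P\in\mathcal M_\kappa$. Compute the least squares estimators $\hat B(t)$ and $\hat b(t)$ from the first $n_0=\lfloor\sqrt n\rfloor$ patients, with $\hat b(t)=0$ if an arm has nobody at risk.

Divide $[0,\tau]$ into $k_n=\lceil\log n\rceil$ intervals of equal length. On each interval, let $\tilde\beta$ be the increment of $\hat B$ divided by the length of the interval. Let $\tilde b=\hat b$. Truncate all components of $\tilde\beta$ and $\tilde b$ to $[-\kappa,\kappa]$.

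With $\Omega$ inserted as in Appendix A, $\hat B(t)$ and $\hat b(t)$ have mean squared error $O(1/n_0)$, uniformly in $t$. Before truncation, $\tilde\beta$ therefore differs from the interval averages of $\beta$ by $O_P(k_n/\sqrt{n_0})$ in $L^1[0,\tau]$. These averages converge in $L^1$ to $\beta$, as they do for every integrable function. Truncation cannot increase the error. Hence $(\tilde\beta,\tilde b)\to(\beta,b)$ in $L^1$, in probability. By contiguity, the same holds under $P_{u/\sqrt n}$ for every submodel.

Insert $(\tilde\beta,\tilde b)$ in (16). The resulting pairs are admissible with common bounds. They converge in probability to the true pair, in the sense required by Lemma 1, and they are independent of the other $n-n_0$ records.

Condition on the preliminary sample and apply Lemma 1 to the other records. Since $n_0/n\to0$, the conditional characteristic function of $\sqrt n(\check D-D,\check I-I)$ converges in probability to that of the normal law determined by (6) and (16). Bounded convergence removes the conditioning. The argument applies under $P$ and under every $P_{u/\sqrt n}$, with the effects evaluated at that law, and gives the same limit. Thus $\check D$ and $\check I$ are regular, with the limit law used in Theorem 3. ∎
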